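\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^\top}

\title{Can Any Local Update Make Overfitting Benign\\ in Federated Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL) with large models, clients that run many local updates fit the noise in their labels. Ju et al.\ computed the resulting error of FedAvg for gradient descent on isotropic Gaussian features, and found that additional rounds strengthen the benefits of overfitting. We ask how far this can go: \emph{can a better local optimizer, or better features, make the long-run error vanish?} We show that they cannot. Consider a linear model with Gaussian noise of variance $\sigma^2$ and $m$ clients sampled in each round, all of which interpolate their data. For every feature distribution, and every local optimizer that sees the global model only through its residuals, the long-run average error is at least $\sigma^2/(2m-1)$. The optimizer may be nonlinear, randomized and time-varying. The constant is sharp, and the setting of Ju et al.\ attains it as the number of parameters grows. We also give a nearly sharp bound for partial fitting, which covers every number $K$ of local updates, and the bound $\sigma^2/(2m+1)$ for arbitrarily heterogeneous fixed clients. Finally, we construct local updates that overfit benignly at scheduled rounds, and prove that such rounds must be rare.
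\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data that stay with many clients. In its standard algorithm, FedAvg \cite{mcmahan}, each of $m$ clients starts from the global model and performs $K$ local updates on $n$ samples, after which the server averages the results. When the number of parameters $p$ exceeds $n$ and $K$ is large, every client fits its labels exactly, including their noise. In centralized learning this can be harmless, a phenomenon called benign overfitting \cite{bartlett,muthukumar}.

Ju et al.\ \cite{ju} brought this question to FL. For a linear model with standard Gaussian features and noise variance $\sigma^2$, they found the exact error of FedAvg for $K=1$, $K<\infty$ and $K=\infty$. When $K=\infty$, the noise of one round contributes $n\sigma^2/(m(p-n-1))$, which vanishes as $p$ grows, and enough rounds remove the initial error. However, the noise accumulates over those same rounds. For homogeneous clients, their formula converges to
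\begin{equation}\label{eq:Rstar}
R^\star=\frac{p}{p-n-1}\cdot\frac{\sigma^2}{2m-1-(m-1)n/p}\ \xrightarrow[p\to\infty]{}\ \frac{\sigma^2}{2m-1}.
\end{equation}
It is tempting to blame this floor on the isotropic features, or on the minimum-norm solution that gradient descent selects. In centralized regression, a suitable covariance or a suitable interpolator is exactly what makes overfitting benign. This leads to our question.

\begin{tcolorbox}
\textbf{(Q)}: By how much can a different local optimizer, or a different feature distribution, lower the long-run error of FedAvg when clients overfit?
\end{tcolorbox}

Existing algorithm-independent lower bounds for interpolation have order $\sigma^2n/p$ when $p\gg n$ \cite{muthukumar,holzmuller,ghosh}, so they leave room for the floor to disappear. We show that it cannot be lowered at all. Our contributions are the following.

\begin{itemize}
\item We prove a lower bound for all feature distributions and all \emph{residual-driven} local updates, a class that contains SGD, Adam, Newton and proximal methods. If sampled clients reduce their mean squared training error to $(1-\nu)^2\sigma^2$, then the long-run average model error is at least $\nu\sigma^2/(2m-\nu)$. The bound is non-asymptotic and takes effect after order $p/(\nu n)$ rounds.
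\item We show that the algorithms of \cite{ju} match it. As $p\to\infty$, the $K=\infty$ algorithm attains the bound exactly, and the $K=1$ algorithm attains it within a factor $2m/(2m-1)$ for every $\nu<1$. For Gaussian features, $R^\star$ is within a factor $3$ of optimal for every $p\ge n+2$.
\item For fixed interpolating clients with unrelated distributions and optimizers, we prove the floor $\sigma^2/(2m+1)$. The error can be below $\theta$ times this floor in at most a fraction $\theta$ of the rounds, asymptotically. An example shows that such exceptional rounds can recur forever.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results, Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems, and Section~\ref{sec:conclusion} concludes. The supplemental material contains the remaining proofs.

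\section{Related Work}\label{sec:related}

\noindent\textbf{1) Limits of Federated Learning:}
Lower bounds are known for local SGD \cite{glasgow}, for general algorithms with intermittent communication \cite{woodworth}, and for the bias of deterministic local updates \cite{wang}. They are proved on worst-case objectives. The work in \cite{sefidgaran} gives upper bounds on the generalization error that depend on the number of rounds. Our bounds hold on every instance, and their cause is the fitting of label noise.

\smallskip\noindent\textbf{2) The Price of Overfitting:}
For a single dataset with Gaussian or similarly regular features, Muthukumar et al.\ \cite{muthukumar} showed that interpolation costs order $\sigma^2n/p$. Holzm\"uller \cite{holzmuller} proved the distribution-free bound $\sigma^2n/(p-n+1)$. The closest result in form is that of Ghosh and Belkin \cite{ghosh}: a linear predictor with training error at most $(1-\nu)^2\sigma^2$ has expected excess error at least $\nu^2\sigma^2n/p$. These results need no sequential structure, but they vanish as $p\to\infty$. For one learner that repeatedly fine-tunes its last model under Gaussian noise, we replace $\nu^2n/p$ by $\nu/(2-\nu)$. In the terminology of \cite{mallinar}, repeated overfitting is at best tempered.

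\smallskip\noindent\textbf{3) Error Floors of Particular Algorithms:}
The case $m=1$ of \eqref{eq:Rstar} follows from the analysis of continual learning by Lin et al.\ \cite{lin}. Karpel et al.\ \cite{karpel} point out this floor and lower it with a proximal penalty, which gives up interpolation; see \cite{karpelsoudry} for early stopping. These works use features with i.i.d.\ entries. In adaptive filtering, $\kappa\sigma^2/(2-\kappa)$ is the classical approximation to the steady-state error of normalized LMS with step $\kappa$, and affine projection filters have similar formulas \cite{sayed,shin}. Thus the form of our floor is familiar. What is new, to our knowledge, is that it bounds a whole class of nonlinear algorithms on all feature distributions.

\smallskip\noindent\textbf{4) Entropy Balance:}
Our proofs borrow two ideas from physics. Feedback can reduce the entropy of a state only by the information it gathers \cite{touchette}, and comparing a process with a reversed one gives an integral fluctuation theorem \cite{seifert}. Lemma~\ref{le:entropy} is a version of the latter. The work specific to FL is the construction of reversed processes that need no knowledge of the optimizer.

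\section{System Model}\label{sec:model}

\subsection{Ground Truth, Training Samples, and Heterogeneity}

In round $t\ge1$, client $i\in[m]$ receives fresh data
\[
y_{i,t}=X_{i,t}\T w_{i,t}+\epsilon_{i,t}\in\mathbb R^n,\qquad X_{i,t}\in\mathbb R^{p\times n}.
\]
Its \emph{context} $\omega_{i,t}$ is a random element that contains $X_{i,t}$, the ground truth $w_{i,t}$, and any private information or randomness. The laws of the contexts may change with $t$.

\begin{assumption}\label{as:data}
All contexts and noise vectors are mutually independent, $\epsilon_{i,t}\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$, and $\sum_{i}\E[X_{i,t}X_{i,t}\T]\preceq mnI_p$ for every $t$.
\end{assumption}

This assumption is in force throughout. Its last condition is a normalization (see Section~\ref{sec:metric}). The \emph{Gaussian model} is the homogeneous case of \cite{ju}, where $X_{i,t}$ has i.i.d.\ $\mathcal N(0,1)$ entries and every $w_{i,t}$ equals the target $w^*$.

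\subsection{Federated Learning Process}

Starting from a deterministic $\hat w_0$, the clients and the server compute
\begin{equation}\label{eq:fedavg}
r_{i,t}=y_{i,t}-X_{i,t}\T\hat w_{t-1},\qquad h_{i,t}=f_{i,t}(\omega_{i,t},r_{i,t}),\qquad
\hat w_t=\frac1m\sum_{i\in[m]}(\hat w_{t-1}+h_{i,t}).
\end{equation}
Here the $f_{i,t}$ are \emph{arbitrary measurable maps} into $\mathbb R^p$. We call such updates residual-driven.

The local loss at $\hat w_{t-1}+v$ is $\frac1{2n}\|r_{i,t}-X_{i,t}\T v\|^2$. Hence \eqref{eq:fedavg} covers every optimizer that starts afresh at $\hat w_{t-1}$ and computes its displacement from this loss or its minibatch versions. Examples are all three regimes of \cite{ju}, local momentum, Adam, preconditioning, FedProx \cite{fedprox}, clipped or quantized updates, and the interpolating update of least $\ell_1$-norm. It excludes weight decay toward the origin, and state carried between rounds as in SCAFFOLD \cite{scaffold}.

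We consider two kinds of participation.
\begin{itemize}
\item \emph{Sampled clients.} Within each round the contexts are identically distributed and $f_{i,t}$ does not depend on $i$. This describes clients drawn independently from a population. Its members may differ in features, ground truth and optimizer, since the context can contain the client's identity.
\item \emph{Fixed clients.} The laws of the contexts and the maps $f_{i,t}$ are unrelated across clients. We require only that the columns of each $X_{i,t}$ be independent.
\end{itemize}

The number $K$ has no common meaning across optimizers, so we measure local training by its outcome. Let $r^+_{i,t}=r_{i,t}-X_{i,t}\T h_{i,t}$ be the residual after training. Round $t$ \emph{has fit level} $\nu\in(0,1]$ if
\[
\frac1{mn}\sum_{i\in[m]}\E\|r^+_{i,t}\|^2\le(1-\nu)^2\sigma^2 .
\]
Fit level $1$ means interpolation, as in the over-parameterized $K=\infty$ case.

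\subsection{Generalization Performance Metric}\label{sec:metric}

Fix any target $w^*\in\mathbb R^p$. As in \cite{ju}, we study the model error
\[
R_t=\E\|\Delta_t\|^2\in[0,\infty],\qquad \Delta_t=w^*-\hat w_t .
\]
Suppose the pooled second-moment matrix of the features is some $\Sigma\succ0$ in every round. The substitution $X\mapsto\Sigma^{-1/2}X$, $w\mapsto\Sigma^{1/2}w$ preserves the class \eqref{eq:fedavg} and gives the normalization in Assumption~\ref{as:data}. Our bounds therefore apply to $\E[\Delta_t\T\Sigma\Delta_t]$ for every $\Sigma$. This is the excess test error when $w^*$ minimizes the population loss.

\subsection{Extra Notations}

A \emph{window} is a set of $T$ consecutive rounds, and $\bar R$ is the average of $R_t$ over it. We write
\begin{equation}\label{eq:xi}
\mu=\frac1m,\qquad \zeta=\frac{p+n}{\nu nT},\qquad \xi=3\zeta+\zeta\ln(1+\zeta^{-2}).
\end{equation}
Note that $\xi\to0$ as $\zeta\to0$. The standard Gaussian density in any dimension is $\phi$, and matrix norms are operator norms.

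\section{Main Results}\label{sec:main}

\subsection{The General $K$ Case with Sampled Clients}

\begin{theorem}\label{th:sampled}
Let $m,n,p\ge1$, and let the clients be sampled. If every round of a window has fit level $\nu$, then
\[
\bar R\ \ge\ (1-\xi)\,\frac{\nu\sigma^2}{2m-\nu}.
\]
In particular, if the clients always interpolate, then
$\displaystyle\liminf_{T\to\infty}\frac1T\sum_{t=1}^TR_t\ge\frac{\sigma^2}{2m-1}$.
\end{theorem}

The proof is in Section~\ref{sec:proof1}. The next proposition, proved in Appendix~\ref{app:tight}, compares this bound with the algorithms of \cite{ju}.

\begin{proposition}\label{pr:tight}
Consider the Gaussian model.
\begin{enumerate}
\item[(1)] For $p\ge n+2$, the $K=\infty$ update $h=X(X\T X)^{-1}r$ has $R_t\to R^\star$. Hence the constant $1/(2m-1)$ is sharp for all $m,n$. If $\Delta_0=0$, this update also has $R_t\le tn\sigma^2/(m(p-n-1))$.
\item[(2)] For $p\ge n+2$, all interpolating updates of sampled clients satisfy $\liminf_T\frac1T\sum_{t\le T}R_t\ge R^\star/3$.
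\item[(3)] Fix $m,n$ and $\nu\in(0,1)$. For large $p$, the $K=1$ update with a suitable step size has fit level $\nu$ in all sufficiently late rounds, and $\lim_{p\to\infty}\lim_{t\to\infty}R_t=\nu\sigma^2/(2m-1)$.
\end{enumerate}
\end{proposition}

\textbf{Insight 1) Gradient descent on isotropic features is already the best case.}
No covariance spectrum, feature map or local solver improves on the limit in \eqref{eq:Rstar}. This includes the spectra for which centralized overfitting is benign \cite{bartlett}, and any pre-trained initialization, even $\hat w_0=w^*$.

\smallskip
\textbf{Insight 2) More parameters only postpone the floor.}
The dimension enters Theorem~\ref{th:sampled} only through the window length. For $\nu=1$ this length has order $p/n$, which is necessary by Proposition~\ref{pr:tight}(1). It is also the time scale on which the initial error decays in the Gaussian model (Lemma~\ref{le:ju}). The rounds that remove the ``null risk'' in \cite{ju} are therefore enough to establish the floor.

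\smallskip
\textbf{Insight 3) The number of clients limits how much local fitting is affordable.}
A long-run error of $\eta\sigma^2$ requires $\nu\le2m\eta/(1+\eta)$. Unless there are at least $(1+\eta)/(2\eta)$ clients per round, local training must stop short of interpolation.

\subsection{The $K=\infty$ Case with Fixed Clients}

Fixed clients can specialize. For instance, they may send large updates that cancel in the average. An algorithm may also concentrate its error in a few rounds. The next theorem limits both strategies, and is proved in Section~\ref{sec:proof2}.

\begin{theorem}\label{th:fixed}
Suppose that $m\ge2$ fixed clients interpolate in every round of a window, and define $\xi$ by \eqref{eq:xi} with $\nu=1$. Then
\[
\bar R\ \ge\ (1-\xi)\,\frac{\sigma^2}{2m+1}.
\]
Moreover, for every $\theta\in(0,1]$, at most $(\theta+\xi)T$ rounds of the window satisfy $R_t\le\theta\sigma^2/(2m+1)$.
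\end{theorem}

Two examples, proved in Appendix~\ref{app:examples}, show what the theorems cannot be extended to.

\begin{proposition}\label{pr:examples}
Consider the Gaussian model with fixed $m,n$.
\begin{enumerate}
\item[(1)] For every $\eta\in(0,1]$ and all large $p$, there is a periodic schedule of interpolating residual-driven updates, common to all clients, with the following property. If $\|\Delta_0\|\le\sigma$, then $R_t\le\eta\sigma^2$ at the end of every period.
\item[(2)] Let $p\ge n+2$. Suppose the clients run the $K=\infty$ update from a point $z_{t-1}$ in place of $\hat w_{t-1}$, where $z_0=\hat w_0$ and $z_t=z_{t-1}+\frac np(\hat w_t-z_{t-1})$. Then the average $\hat w_t$ of their interpolating models satisfies $\limsup_tR_t\le2n\sigma^2/(m(p-n-1))$.
\end{enumerate}
\end{proposition}

\textbf{Insight 4) Benign overfitting can be scheduled, but it cannot be sustained.}
Part (1) improves on $R^\star$ by an arbitrarily large factor at infinitely many rounds, so no such floor holds at every late round. By Theorem~\ref{th:fixed}, the fraction of these rounds must vanish with $\eta$. Part (2) uses a standard server step size, as in \cite{scaffold}. It shows that the floor comes from restarting local training at the overfitted model.

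\section{Proof of Theorem~\ref{th:sampled}}\label{sec:proof1}

By rescaling, we take $\sigma=1$ in all proofs. The intuition is that fitting noise adds entropy to the global model. An update can remove entropy only by using the information about $\Delta_t$ in the residuals, and there is little of it when $\Delta_t$ is small. Since the entropy cannot grow forever, the error cannot stay small.

\subsection{An Entropy Inequality}

Fix $\delta>0$, and let $Z\sim\mathcal N(0,\frac\delta pI_p)$ be independent of everything else. The vector $V_t=\Delta_t+Z$ has a positive bounded density $\pi_t$. When $R_t<\infty$, let $\Phi_t$ be the differential entropy of $V_t$ minus that of $Z$. Adding an independent vector does not decrease entropy, and Gaussians maximize entropy for a given second moment. Hence
\begin{equation}\label{eq:Phi}
0\le\Phi_t\le\frac p2\ln\Big(1+\frac{R_t}\delta\Big).
\end{equation}

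Fix rounds $s<t$. For $s<l\le t$ and $i\in[m]$, define
\[
e_{i,l}=X_{i,l}\T\Delta_s+\epsilon_{i,l},\qquad o_{i,l}=X_{i,l}\T(w_{i,l}-w^*).
\]
Let $Y$ be the collection of all pairs $(\omega_{i,l},e_{i,l})$. The vector $o_{i,l}$ is a function of the context, and
\[
r_{i,l}=e_{i,l}+o_{i,l}-X_{i,l}\T(\Delta_s-\Delta_{l-1}).
\]
By induction on $l$, the displacement $\Delta_s-\Delta_l$ is a measurable function of $Y$ alone. We write
\begin{equation}\label{eq:shift}
V_t=V_s-\Gamma(Y).
\end{equation}
This is the step that needs residual-driven updates.

Let $\Lambda$ be the product of the laws of these contexts and Lebesgue measure on the $e_{i,l}$. Given $(\Delta_s,Z)$, the variable $Y$ has the positive $\Lambda$-density
$\ell(Y\mid\Delta_s)=\prod_{i,l}\phi(e_{i,l}-X_{i,l}\T\Delta_s)$.

\begin{lemma}\label{le:entropy}
Suppose $R_s,R_t<\infty$. Let $q(y\mid v)>0$ be measurable, with $\int q(y\mid v)\,\Lambda(dy)\le1$ for every $v\in\mathbb R^p$. If the logarithm below is integrable, then
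\[
\Phi_t-\Phi_s\ \ge\ \E\ln\frac{q(Y\mid V_t)}{\ell(Y\mid\Delta_s)} .
\]
\end{lemma}

\begin{proof}
Put $W=\dfrac{q(Y\mid V_t)\,\pi_t(V_t)}{\ell(Y\mid\Delta_s)\,\pi_s(V_s)}$. Integrating over $Y$ given $(\Delta_s,Z)$ cancels $\ell$. By \eqref{eq:shift}, what remains depends only on $V_s$, and integrating over $V_s$ cancels $\pi_s$. Thus
\[
\E W=\iint q\big(y\mid v-\Gamma(y)\big)\,\pi_t\big(v-\Gamma(y)\big)\,dv\,\Lambda(dy)
=\iint q(y\mid v)\,\pi_t(v)\,\Lambda(dy)\,dv\le1,
\]
by Tonelli's theorem and translation invariance of Lebesgue measure. Jensen's inequality gives $\E\ln W\le0$, which is the claim.
\end{proof}

\subsection{The Effect of One Round}

We may assume $R_t<\infty$ throughout the window, since otherwise there is nothing to prove. Take two consecutive rounds $s=t-1$ and $t$ of the window, and omit the index $t$ on client variables. Let
\[
U_i=\Delta_{t-1}-\mu\sum_{j\ne i}h_j,\qquad\text{so that}\qquad \Delta_t=U_i-\mu h_i.
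\]
Given $\Delta_{t-1}$, the $h_j$ are i.i.d. They are square-integrable because their sum is. Let $\bar h$ be their conditional mean and $\tau$ the trace of their conditional covariance. The conditional second moments of $U_i$ and $\Delta_t$ are, respectively,
\[
\|\Delta_{t-1}-(1-\mu)\bar h\|^2+(1-\mu)\mu\tau\qquad\text{and}\qquad\|\Delta_{t-1}-\bar h\|^2+\mu\tau .
\]
Convexity of the squared norm gives
\begin{equation}\label{eq:U}
\E\|U_i\|^2\le\mu R_{t-1}+(1-\mu)R_t .
\end{equation}

Set $\beta=\mu\nu$ and $c=1/(1+\mu-\beta)$. We apply Lemma~\ref{le:entropy} with
\[
q(Y\mid v)=\prod_{i\in[m]}\phi\big(e_i+c(X_i\T v+\mu o_i)\big),
\]
which integrates to one. Since $X_i\T h_i=e_i+o_i-r_i^+$ and $1-c\mu=c(1-\beta)$, we have
\[
e_i+c(X_i\T V_t+\mu o_i)=c\,(g_i+\mu r_i^+),\qquad
g_i:=(1-\beta)\epsilon_i+X_i\T\big((1-\beta)\Delta_{t-1}+U_i+Z\big).
\]
The variables $\epsilon_i$, $X_i$, $Z$ and the pair $(\Delta_{t-1},U_i)$ are independent, and $\E X_iX_i\T\preceq nI_p$. Using convexity and \eqref{eq:U}, we get
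\begin{align}
\tfrac1n\E\|g_i\|^2&\le(1-\beta)^2+\E\|(1-\beta)\Delta_{t-1}+U_i\|^2+\delta\notag\\
&\le(1-\beta)^2+(2-\beta)^2\big(\lambda R_{t-1}+(1-\lambda)R_t\big)+\delta,
\qquad \lambda:=\frac{1+\mu-\beta}{2-\beta}\in[0,1].\label{eq:g}
\end{align}
In particular, the logarithm in Lemma~\ref{le:entropy} is integrable, and
\begin{equation}\label{eq:raw}
\Phi_t-\Phi_{t-1}\ge\frac12\sum_{i\in[m]}\big(n-c^2\,\E\|g_i+\mu r_i^+\|^2\big).
\end{equation}

For $\nu<1$, the Cauchy--Schwarz inequality gives
\[
\|g_i+\mu r_i^+\|^2\le\big(1+\mu(1-\nu)\big)\Big(\|g_i\|^2+\frac{\mu}{1-\nu}\|r_i^+\|^2\Big).
\]
The first factor is $1/c$. The clients are identically distributed, so the fit level gives $\E\|r_i^+\|^2\le n(1-\nu)^2$. Therefore
\begin{equation}\label{eq:cs}
n-c^2\,\E\|g_i+\mu r_i^+\|^2\ \ge\ n-c\,\E\|g_i\|^2-cn\mu(1-\nu)\ =\ c\,\big(n-\E\|g_i\|^2\big).
\end{equation}
For $\nu=1$ we have $r_i^+=0$ and $c=1$, so \eqref{eq:cs} holds as well.

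Let $F=\beta/(2-\beta)=\nu/(2m-\nu)$, and note that $1-(1-\beta)^2=(2-\beta)^2F$. Combining \eqref{eq:g}, \eqref{eq:raw} and \eqref{eq:cs} with $2-\beta\ge1$ yields
\begin{equation}\label{eq:step}
\Phi_t-\Phi_{t-1}\ \ge\ G\big(F-\lambda R_{t-1}-(1-\lambda)R_t-\delta\big),
\end{equation}
where $G=mnc(2-\beta)^2/2$. Since $c(2-\beta)\ge1$, we have $GF\ge\nu n/2$. Lemma~\ref{le:sum} sums \eqref{eq:step} over the window and gives $\bar R\ge(1-\xi)F$. \qed

\section{Proof of Theorem~\ref{th:fixed}}\label{sec:proof2}

For fixed clients \eqref{eq:U} can fail, because large updates may cancel. The error of $\hat w_t$ may then be far larger on the training features than on fresh ones. In that case the training features themselves carry information about $\hat w_t$, so we choose a $q$ that also reweights the features.

Take any $s<t$ in the window with $R_s,R_t<\infty$. Index the $mn$ samples of round $t$ by $j$. Let $x_j$ be the feature vector of sample $j$, and let $e_j$ and $\epsilon_j$ be the corresponding scalar entries. Define
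\[
q(Y\mid v)=\Big[\prod_{s<l<t}\prod_{i}\phi(e_{i,l})\Big]\,
\exp\big(-(1+\mu)mn\|v\|^2\big)
\prod_j\big(1+(1+\mu)(x_j\T v)^2\big)\,\phi\big(e_j+\arctan(x_j\T v)\big).
\]
The $x_j$ are independent. After integrating out the Gaussian factors, Assumption~\ref{as:data} and $1+z\le\exp(z)$ give
\[
\int q(y\mid v)\,\Lambda(dy)=\exp\big(-(1+\mu)mn\|v\|^2\big)\prod_j\big(1+(1+\mu)\E(x_j\T v)^2\big)\le1 .
\]
We bound the terms of $\E\ln(q/\ell)$ at $v=V_t$. All are integrable, since $x_j$, $\Delta_s$ and $V_t$ have finite second moments.

\emph{Rounds between $s$ and $t$.} Each round $l$ with $s<l<t$ contributes $-\frac12\sum_i\E\|X_{i,l}\T\Delta_s\|^2\ge-mnR_s/2$.

\emph{The normalizing factor.} It contributes $-(1+\mu)mn(R_t+\delta)$.

\emph{The samples of round $t$.} Let sample $j$ belong to client $i$, and put $a=x_j\T\Delta_s$ and $u=x_j\T V_t$. Interpolation means that $x_j\T h_{i,t}=x_j\T(w_{i,t}-\hat w_{t-1})+\epsilon_j$ almost surely. Thus
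\[
u=x_j\T\Big(\Delta_{t-1}+Z-\mu\sum_{i'\ne i}h_{i',t}-\mu(w_{i,t}-\hat w_{t-1})\Big)-\mu\epsilon_j .
\]
The first term is independent of $\epsilon_j$. Gaussian integration by parts therefore gives
\[
\E[\epsilon_j\arctan u]=-\mu\,\E\frac1{1+u^2},
\]
with no regularity required of the optimizer. Also $\E[\epsilon_ja]=0$. Hence
\begin{align*}
\E\ln\frac{\phi(e_j+\arctan u)}{\phi(\epsilon_j)}
&=\mu\,\E\frac1{1+u^2}-\frac12\E(a+\arctan u)^2\\
&\ge\mu-\E a^2-\E\Big[\arctan^2u+\frac{\mu u^2}{1+u^2}\Big]\\
&\ge\mu-\E a^2-\E\ln\big(1+(1+\mu)u^2\big).
\end{align*}
The last step is Lemma~\ref{le:arctan}, which uses $m\ge2$. The final logarithm cancels against the weight of $x_j$ in $q$. The samples of round $t$ thus contribute at least $mn(\mu-R_s)$ in total.

Adding the three contributions and applying Lemma~\ref{le:entropy}, we obtain
\begin{equation}\label{eq:block}
\Phi_t-\Phi_s\ \ge\ mn\big(\mu-(t-s)R_s-(1+\mu)(R_t+\delta)\big).
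\end{equation}
The errors strictly between $s$ and $t$ do not appear, and may even be infinite.

For the first claim we may assume that all errors in the window are finite. With $s=t-1$, \eqref{eq:block} implies \eqref{eq:step} with $F=1/(2m+1)$, $G=mn(2+\mu)$ and $\lambda=1/(2+\mu)$. Here $GF=n$, so Lemma~\ref{le:sum} applies.

For the second claim we may assume $\zeta\le1$. Let $t_0<\dots<t_J$ be the rounds of the window with $R_t\le\theta F$, if there are any. Take $\delta=\zeta F$ and sum \eqref{eq:block} over consecutive pairs. Both $J$ and $t_J-t_0$ are at most $T$, so \eqref{eq:Phi} gives
\[
\frac p2\ln(1+\zeta^{-1})\ \ge\ mn\big(J\mu-(2+\mu)T\theta F-2T\zeta F\big)\ \ge\ n(J-\theta T-\zeta T).
\]
Both $p/n$ and $1$ are at most $\zeta T$. Hence
\[
\frac{J+1}T\le\theta+2\zeta+\frac\zeta2\ln(1+\zeta^{-1})\le\theta+\xi ,
\]
which completes the proof. \qed

\section{Conclusion}\label{sec:conclusion}

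The limit $\sigma^2/(2m-1)$ of the formula in \cite{ju} is the smallest long-run average error that interpolating sampled clients can achieve, over all feature distributions and all residual-driven optimizers. Partial fitting lowers the floor roughly in proportion to the fit level, and scheduling escapes it only in rare rounds. Two questions remain open: whether $2m+1$ can be replaced by $2m-1$ for fixed clients, and whether $R^\star$ is exactly optimal in the Gaussian model at finite $p/n$. Our proofs use a linear model and Gaussian label noise.

\appendix
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section{Useful Lemmas}

The first lemma is the one-round homogeneous case of Theorems 1 and 3 of \cite{ju}. We need it only for the two propositions.

\begin{lemma}[\cite{ju}]\label{le:ju}
In the Gaussian model, the update $h=\frac\alpha nXr$ gives
\[
\E\big[\|\Delta_t\|^2\mid\Delta_{t-1}\big]=\Big((1-\alpha)^2+\frac{\alpha^2(p+1)}{mn}\Big)\|\Delta_{t-1}\|^2+\frac{\alpha^2p\sigma^2}{mn}.
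\]
For $p\ge n+2$, the update $h=X(X\T X)^{-1}r$ gives $\E[\|\Delta_t\|^2\mid\Delta_{t-1}]=C\|\Delta_{t-1}\|^2+D$, where
\[
C=\mu\Big(1-\frac np\Big)+(1-\mu)\Big(1-\frac np\Big)^2,\qquad D=\frac{n\sigma^2}{m(p-n-1)}.
\]
\end{lemma}

\begin{lemma}\label{le:sum}
Suppose that all errors in a window are finite, and that \eqref{eq:step} holds for all consecutive rounds in it and all $\delta>0$. If $F,G>0$, $\lambda\in[0,1]$ and $GF\ge\nu n/2$, then $\bar R\ge(1-\xi)F$.
\end{lemma}

\begin{proof}
Relabel the rounds $0,\dots,T-1$. We may assume $\bar R<F$ and $\zeta<1/3$. Since $\zeta T\ge1$, we have $\lceil\zeta T\rceil\le2\zeta T$. Among the last $\lceil\zeta T\rceil$ rounds, some round $L$ has $R_L\le F/\zeta$, and $L\ge(1-2\zeta)T$. Sum \eqref{eq:step} over $t=1,\dots,L$ with $\delta=\zeta F$. By \eqref{eq:Phi},
\[
G\big(L(1-\zeta)F-T\bar R\big)\le\Phi_L\le\frac p2\ln(1+\zeta^{-2}).
\]
Dividing by $GFT$ gives $\bar R/F\ge(1-2\zeta)(1-\zeta)-\zeta\ln(1+\zeta^{-2})\ge1-\xi$.
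\end{proof}

\begin{lemma}\label{le:arctan}
For $0\le\mu\le\frac12$ and $u\in\mathbb R$, we have
$\arctan^2u+\frac{\mu u^2}{1+u^2}\le\ln\big(1+(1+\mu)u^2\big)$.
\end{lemma}

\begin{proof}
Put $\vartheta=|\arctan u|$ and $z=u^2/(1+u^2)=\sin^2\vartheta\le\vartheta^2$. The right side equals $\ln(1+u^2)+\ln(1+\mu z)$. Integrating $\tan x\ge x+x^3/3$ gives $\ln(1+u^2)=-2\ln\cos\vartheta\ge\vartheta^2+\vartheta^4/6$. Also $\ln(1+\mu z)\ge\mu z-\mu^2z^2/2\ge\mu z-\vartheta^4/8$. Add the two inequalities.
\end{proof}

\section{Proof of Proposition~\ref{pr:tight}}\label{app:tight}

(1) By Lemma~\ref{le:ju}, $R_t=CR_{t-1}+D$ with $1-C=\frac n{mp}\big(2m-1-(m-1)\frac np\big)$. Thus $R_t\to D/(1-C)=R^\star$, and $R_t\le tD$ if $R_0=0$.

\smallskip
(2) We first use the one-round argument of \cite{muthukumar}. Given $\Delta_{t-1}$ and the contexts, the updates $h_i$ are independent. Interpolation forces the projection of $h_i$ on the columns of $X_i$ to be $X_i(X_i\T X_i)^{-1}r_i$. Its conditional covariance has trace $\operatorname{tr}(X_i\T X_i)^{-1}$, whose mean is $n/(p-n-1)$. Hence $R_t\ge D$ in every round.

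Together with Theorem~\ref{th:sampled}, this bounds the long-run average below by $\max\{D,1/(2m-1)\}$. On the other hand, with $z=(p-n-1)/p$,
\[
R^\star\le\frac1{z(m+(m-1)z)}=\frac1m\Big(\frac1z-\frac{m-1}{m+(m-1)z}\Big)\le\frac{1-z}{mz}+\frac1{2m-1}\le2D+\frac1{2m-1}.
\]

(3) Choose $\kappa\in(0,1)$ with $\kappa/(2m-\kappa)=\nu/(2m-1)$, and take $\alpha=\kappa n/p$. By Lemma~\ref{le:ju}, for large $p$,
\[
\lim_{t\to\infty}R_t=\frac{\kappa}{2m-m\alpha-\kappa(p+1)/p}\ \xrightarrow[p\to\infty]{}\ \frac{\kappa}{2m-\kappa}=\frac\nu{2m-1}.
\]
The training residual is $r^+=(I_n-\kappa X\T X/p)r$. For fixed $n$ we have $\E\|X\T X/p-I_n\|^4\to0$, and
\begin{equation}\label{eq:r4}
\E\big[\|r\|^4\mid\Delta_{t-1}\big]=n(n+2)\big(1+\|\Delta_{t-1}\|^2\big)^2 .
\end{equation}
By Cauchy--Schwarz, $\frac1n\E\|r^+\|^2=\big((1-\kappa)^2+o(1)\big)(1+R_{t-1})$ as $p\to\infty$, uniformly in $t$. Let $Q=2m/(2m-\kappa)>1$, which is the iterated limit of $1+R_t$. Our choice of $\kappa$ gives $(1-\kappa)Q=1-\nu$. The training error therefore approaches $(1-\kappa)^2Q=(1-\nu)^2/Q$, which is strictly below $(1-\nu)^2$. \qed

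\section{Proof of Proposition~\ref{pr:examples}}\label{app:examples}

(1) We let one block of coordinates learn slowly while the other absorbs the noise, and then exchange their roles. Put $k=n+4$, let $S$ be the first $k$ coordinates, and assume $p\ge2k$. For $\{A,B\}=\{S,S^c\}$, write $X_A,X_B$ for the corresponding rows of $X$. Each client uses
\[
h_A=\frac\alpha nX_Ar,\qquad h_B=X_B(X_B\T X_B)^{-1}\Big(I_n-\frac\alpha nX_A\T X_A\Big)r .
\]
This update is residual-driven and satisfies $X\T h=r$. Let $a_t$ and $b_t$ be the expected squared errors on $A$ and $B$.

Given $\Delta_{t-1}$, the contribution of either block to $r$ acts on the other block as additional Gaussian noise, independent across samples and clients. For $\alpha\le1/(|A|+2)$, Lemma~\ref{le:ju} in dimension $|A|$ thus gives
\begin{equation}\label{eq:a}
a_t\le(1-\alpha)a_{t-1}+\alpha^2|A|(1+b_{t-1}).
\end{equation}
Each diagonal entry of $(X_B\T X_B)^{-1}$ has the law $1/\chi^2_{|B|-n+1}$, whose $L^2$-norm is at most $1/(|B|-n-3)$. Bound the operator norm by the trace, and use Cauchy--Schwarz with \eqref{eq:r4}. For any $n\times n$ matrix $M$ that depends only on $X_A$, this gives
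\begin{equation}\label{eq:M}
\E\|X_B(X_B\T X_B)^{-1}Mr\|^2\le\frac{n(n+1)}{|B|-n-3}\,\big(\E\|M\|^4\big)^{1/2}\,(1+a_{t-1}+b_{t-1}).
\end{equation}

\emph{Phase I: $A=S^c$ and $B=S$.} Suppose the total error is at most $1$. With $\alpha=0$, Lemma~\ref{le:ju} in dimension $k$ would give $b_t\le\frac45b_{t-1}+\frac n3(1+a_{t-1})$. By Minkowski's inequality and \eqref{eq:M} with $M=\frac\alpha nX_A\T X_A$,
\[
\sqrt{b_t}\le\sqrt{\tfrac45b_{t-1}+\tfrac n3(1+a_{t-1})}+\alpha\,c_{n,p}\sqrt{1+a_{t-1}+b_{t-1}}
\]
for a finite constant $c_{n,p}$. If $\alpha$ is small enough in terms of $n,p,\eta$, we therefore have both
\[
b_t\le0.9\,b_{t-1}+n(1+a_{t-1})\qquad\text{and}\qquad\alpha p(1+20n)\le\eta/16 .
\]
By induction with \eqref{eq:a}, the bounds $a_t\le1$ and $b_t\le20n$ persist, and $a_t\le(1-\alpha)a_{t-1}+\alpha\eta/16$. After a number of rounds that depends only on $\alpha$ and $\eta$, the error on $S^c$ is at most $\eta/8$ and the error on $S$ is at most $20n$.

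\emph{Phase II: $A=S$ and $B=S^c$.} We now start with $a\le20n$ and $b\le\eta/8$. Take $\alpha=\eta/(8k)$, and run $J$ rounds, where $20n(1-\alpha)^J\le\eta/4$. Neither $\alpha$ nor $J$ depends on $p$. As long as $b_{t-1}\le1$, \eqref{eq:a} gives
\[
a_t\le(1-\alpha)a_{t-1}+\alpha\eta/4\le20n .
\]
Under the same condition, \eqref{eq:M} gives $\E\|h_B\|^2=O(1/p)$, with a constant that depends only on $n$. So $\sqrt{b_t}$ grows by $O(p^{-1/2})$ per round. For large $p$, induction shows that $b_t\le\eta/2$ throughout the phase, and $a_t\le\eta/2$ at its end. The total error is then at most $\eta\le1$, so the same two phases can be repeated.

\smallskip
(2) Put $\rho=n/p$ and $d_t=w^*-z_t$. Let $\bar P$ be the average of the orthogonal projections onto the column spaces of the $X_{i,t}$. Then $0\preceq\bar P\preceq I_p$, and $\E\bar P=\rho I_p$ by rotation invariance. We have
\[
\hat w_t-z_{t-1}=\bar Pd_{t-1}+N_t,\qquad N_t=\mu\sum_iX_{i,t}(X_{i,t}\T X_{i,t})^{-1}\epsilon_{i,t}.
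\]
The vector $N_t$ is centered given the past and the features, and $\E\|N_t\|^2=D$. Since $(I_p-\rho\bar P)^2\preceq I_p-\rho\bar P$,
\[
\E\|d_t\|^2=\E\|(I_p-\rho\bar P)d_{t-1}\|^2+\rho^2D\le(1-\rho^2)\,\E\|d_{t-1}\|^2+\rho^2D .
\]
Thus $\limsup_t\E\|d_t\|^2\le D$. Finally, $R_t=\E\|(I_p-\bar P)d_{t-1}\|^2+D\le\E\|d_{t-1}\|^2+D$, so $\limsup_tR_t\le2D$. \qed

\end{document}
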